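\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Step}{\mathsf S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\title{Probing the Training Map: A Short Proof that Gradient Descent Learns High-Dimensional Hierarchical Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Dandi, Pesce, Zdeborov\'a and Krzakala states that a three-layer network, trained one layer at a time, learns a single-index Gaussian hierarchical target from about $d^{1+\eps}+d^{k\eps}$ samples. We give a short, self-contained proof for the same training procedure, widths and sample sizes. One Stein identity describes the target, and one stability inequality describes the training of the first layer. Finite differences with respect to the initialization produce the hidden feature, and a leave-one-out identity handles the second layer. The proof needs no stopping times, no spherical harmonics and no spectral theory of random feature matrices.
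\end{abstract}

Few theorems show gradient descent using depth to save samples. One of them is the main theorem of \cite{DPZK}, in which successive layers reduce the dimension of the problem from $d$ to $d^\eps$ and then to one. Its proof is long. It expands composed Hermite polynomials combinatorially and follows three coupled overlaps up to stopping times. It then decomposes the learned features in Laguerre--Gegenbauer bases, adapts the random feature theory of \cite{MMM}, and invokes the kernel regression bounds of \cite{CDV}. We ask:
\begin{center}
\textit{Can the theorem be proved without diagonalizing the learned features?}
\end{center}
We show that it can, using only general-purpose inequalities of probability and analysis.

\section{Hierarchical Targets and Main Results}

\subsection{The Target}
Fix $\eps\in(0,1)$ and put $m=\lfloor d^\eps\rfloor$. Let $W^\star\in\R^{m\times d}$ have orthonormal rows, and let $P_k$ be a polynomial of degree $k\ge2$. For $x\sim\mathcal N(0,I_d)$, the single-index Gaussian hierarchical target (SIGHT) in the theorem of \cite{DPZK} is
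\[
f^\star(x)=g^\star(h^\star(x)),\qquad h^\star(x)=\frac1{\sqrt m}\sum_{i=1}^mP_k\big((W^\star x)_i\big).
\]

\subsection{Learning Model}
The learner has two hidden layers of width $p$:
\[
x\longmapsto p^{-1/2}\,w_3^\top\sigma\big(b_2+W_2\,\sigma(W_1x)\big).
\]
The factor $p^{-1/2}$ matches the gradients and step sizes in \cite{DPZK}. The first layer has zero bias, as in Algorithm~1 there.

\subsection{Main Results in a Nutshell}
\begin{itemize}[noitemsep,leftmargin=1em]
\item Theorem~\ref{thm:main} is the main theorem of \cite{DPZK}, proved for its whole range of parameters. Section~\ref{sec:main} lists the conventions that its statement leaves implicit.
\item Theorem~\ref{thm:full} is a quantitative version. For all sufficiently small slack $\delta$ in the sample sizes, it gives the regularization and the error rate stated in the appendix of \cite{DPZK}. That rate cannot hold for every $\delta$ (Appendix~\ref{app:statement}). For the remaining $\delta$ we prove a polynomial rate which may be slower.
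\end{itemize}

\subsection{Related Works}
\paragraph{Hierarchical targets ---} The model, the algorithm and the theorem are due to \cite{DPZK}. So is the observation that each neuron drifts along its initial projection on the span of $W^\star$. Later works treat spectral estimators \cite{TDPK}, multiscale single-index models \cite{Bruna} and random hierarchy models \cite{RDKL}. We know of no other proof of the present theorem.

\paragraph{Asymptotic Gaussianity ---} Approximate Stein lemmas for nonlinear features appear in \cite{NDL,WNL}, and \cite{Bruna} uses Edgeworth expansions for a related purpose. Our Lemma~\ref{lem:stein} iterates the integration by parts of the Malliavin--Stein method \cite{NP}.

\paragraph{Learned features ---} We treat the first stage as a noisy power method, in the spirit of \cite{HP}. Obtaining polynomials by differentiating a neuron in its weights is classical \cite{LLPS}. Weighted averages of neurons after one gradient step are used to build polynomials in \cite{DLS}. Our addition is to carry finite differences through the whole stochastic trajectory.

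\paragraph{Ridge regression ---} Our leave-one-out argument is close in spirit to \cite{MR}, and it uses an effective dimension from \cite{HKZ}. The increase in the ridge parameter that it produces is the self-induced regularization seen in \cite{MMM}.

\section{Heuristic Argument Underlying the Proof}
This section is motivation only. After the first stage, every neuron is close to a random vector in the span of $W^\star$. Closeness is not enough. Representing $h^\star$ takes weights of size $m^{k/2}$, and these could amplify the error by the same factor.

We therefore look at how a trained neuron $w(\xi)$ depends on its Gaussian initialization $\xi$. Moving $\xi$ by one unit along the $i$th row of $W^\star$ moves $w(\xi)$ by about $m^{-1/2}$ in that direction. An $r$th finite difference of $\sigma(w(\xi)\cdot x)$, multiplied by $m^{r/2}$, then gives a polynomial of degree $r$ in $(W^\star x)_i$. Shifting a Gaussian is the same as reweighting it, so the average of this difference is a combination of features that the network already has.

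It remains to run the stability argument for the first stage in a norm that contains the rescaled differences. They obey the Leibniz rule, so the argument is unchanged and the factor $m^{k/2}$ is never lost.

\section{Main Theoretical Results}\label{sec:main}
The training procedure is that of \cite{DPZK}. Every step uses fresh samples, and the first two stages use the correlation loss.
\begin{itemize}[noitemsep,leftmargin=1em]
\item \textbf{Initialization:} The rows of $W_1$ are independent and uniform on the unit sphere, $W_2=I$, $b_2=0$ and $w_3=\mathbf 1$.
\item \textbf{First layer:} Take $T$ steps of neuron-wise spherical SGD, with batch size $n_1$ and step size $\eta\sqrt{mp}$.
\item \textbf{Second layer:} Reset $W_2=0$ and draw $w_3\sim\mathcal N(0,I)$. Take one gradient step of size $\eta_2\sqrt p$ on $n_2$ samples, preconditioned by $(\Phi^\top\Phi/n_2+\lambda_2I)^{-1}$. Here $\Phi$ has rows $\sigma(W_1x_\mu)$, and $\eta_2>0$ is fixed.
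\item \textbf{Third layer:} Draw $b_2\sim\mathcal N(0,I)$ and refit $w_3$ by ridge regression on $n_3$ samples, with parameter $\lambda_3$.
\end{itemize}
Let $H_l$ be the orthonormal Hermite polynomials. Write $c_l,\mu_l,\sigma_l,\rho_l$ for the Hermite coefficients of $P_k$, $g^\star$, $\sigma$ and $\rho=\sigma\circ\sigma$. Call a function \emph{tame} if it is smooth and it and all its derivatives have polynomial growth.

\begin{assumption}\label{as:1}
The link $g^\star$ is measurable, has polynomial growth, and $\mu_1\ne0$. Also $c_0=c_1=0$, $c_2\ne0$ and $\sum_lc_l^2=1$.
\end{assumption}
\begin{assumption}
The activation $\sigma$ is tame and not a polynomial, $\sigma'(0)\ne0$, and $\sigma_l\ne0$ for $2\le l\le k$. Moreover $\rho_1=0$ and $c:=2\mu_1c_2\rho_2>0$.
\end{assumption}
\begin{assumption}\label{as:3}
$\mu_l=0$ for $2\le l\le k$.
\end{assumption}

Put $\ell=\mu_1h^\star+\mu_0\mathbf 1_{\{\sigma_0\ne0\}}$. For a centered link this is just $\mu_1h^\star$.

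\begin{theorem}[{\cite[Theorem 1]{DPZK}}]\label{thm:main}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold. Let $0<\delta<\delta'<1$, $0<\eta<1/c$, and
\[
n_1=\Theta(d^{1+\eps+\delta}),\quad n_2=\Theta(d^{k\eps+\delta}),\quad n_3=\Theta(d^\delta),\quad p=\Theta(d^{k\eps+\delta'}).
\]
There are $T=O(\log d)$ and $\lambda_2,\lambda_3>0$ such that the following hold with probability $1-o(1)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $W_1=ZW^\star+o(1)$ uniformly over rows, where the rows of $Z$ are independent and uniform on the unit sphere of $\R^m$.
\item $W_2\sigma(W_1x)=\eta_2\sigma'(0)\,\ell(x)\,w_3+o(1)$ in $L^2$, uniformly over coordinates.
\item The final network is within $o(1)$ of $f^\star$ in $L^2$.
\end{enumerate}
\end{theorem}

\paragraph{Conventions ---} We have made five points explicit.
\begin{enumerate}[noitemsep]
\item The normalization of $P_k$ and the growth of the derivatives of $\sigma$ are used in the proofs of \cite{DPZK}. We do not need analyticity.
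\item No regularity of $g^\star$ is stated there. We ask only for polynomial growth.
\item The sign condition is printed there without $\mu_1$, but the proof uses $c>0$. For $c<0$ the span of $W^\star$ repels the neurons, and one must start from $w_3=-\mathbf 1$.
\item Part (ii) is printed without the constant in $\ell$. The theorem shows that this constant is present when $\mu_0\sigma_0\ne0$.
\item The kernel in the last step of \cite{DPZK} contains a bias, which we take to be Gaussian. Without a bias, an activation that is even plus linear could not fit a nonlinear odd link.
\end{enumerate}

\paragraph{Proof sketch ---} The full proof is in Appendix~\ref{app:proofs}.
(i) \textbf{Stein identity:} the nonlinear part of $g^\star$ is almost invisible to any one neuron (Lemma~\ref{lem:stein}).
(ii) \textbf{Stability:} neurons initialized on a line follow a recursion in $\R^3$, and so do their finite differences (Proposition~\ref{prop:dyn}).
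(iii) \textbf{Representation:} these differences give $h^\star$ through a triangular system (Proposition~\ref{prop:rep}).
(iv) \textbf{Leave-one-out:} the preconditioned step is close to population ridge regression (Proposition~\ref{prop:loo}). The last layer then solves a problem in one variable.

\paragraph{Conclusion ---} The second layer does not need the spectrum of the learned kernel. It needs one representation of $h^\star$ with small weights and a bound on an effective dimension. Both follow from the stability of the first stage.

\appendix
\section{Proofs of the Main Results}\label{app:proofs}
By rotation invariance, take $W^\star=[I_m\ 0]$. Let $U$ be its row space, with orthogonal projector $\Pi$, and put
\[
\Pi^\perp=I-\Pi,\qquad \bar e=\frac1{\sqrt m}\sum_{i\le m}e_i,\qquad h_l=\frac1{\sqrt m}\sum_{i\le m}H_l(x_i),\qquad h=h^\star,\qquad L=\log d.
\]
We write $|\cdot|$ for Hilbert norms (Frobenius for matrices), $\|\cdot\|$ for operator norms and $\|\cdot\|_q$ for $L^q$ norms. Constants in $\lesssim$ may depend on all fixed parameters, but not on $d$ or on a Hermite degree $l$.

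An event is \emph{overwhelming} if its complement has probability $O(d^{-C})$ for every $C$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le d^\gamma y$ is overwhelming for every $\gamma>0$. Such bounds survive unions over polynomially many indices. They follow from bounds $\|Y\|_q\le d^{o(1)}y$ for all $q$. The converse holds when $1/y$ and all $\|Y\|_q$ are polynomially bounded in $d$.

\subsection{Full Statement of Theorem~\ref{thm:main}}\label{app:statement}
Let $\Delta(\zeta)$ be the distance from $k\eps+\zeta$ to the set $\{j\eps+l:j,l=0,1,\dots\}$. Fix $\zeta\in(0,\delta]$ with $\zeta<\eps$ and $\Delta(\zeta)>0$. Every small $\zeta$ qualifies, since then $\Delta(\zeta)=\zeta$. Set
\[
\lambda=\Theta(d^{-k\eps-\zeta}),\qquad \nu=d^{-\frac12\min\{\Delta(\zeta),\ \delta'-\zeta,\ 1-\eps\}}.
\]
Since $\Delta(\zeta)\le\min(\zeta,\eps-\zeta)$, we have
\begin{equation}\label{eq:scales}
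\lambda n_2\gtrsim1,\qquad d^{-\delta}+m^{-1/2}+\frac md+\lambda m^k+\frac1{\lambda m^{k+1}}+\frac1{\lambda p}\lesssim\nu^2 .
\end{equation}

\begin{theorem}\label{thm:full}
In the setting of Theorem~\ref{thm:main}, fix $R>0$. Put $\omega_t=(1+\eta c)^t\sqrt{m/(d-m)}$, and take $T=\min\{t:\omega_t\ge R\}$, $\lambda_2=p\lambda$ and $\lambda_3=n_3^{-1/4}$.

\textbf{Layer 1.} Let $w_a^t$ be neuron $a$ at time $t$. Let $u^\star_a$ and $v_a$ be the unit vectors along $\Pi w_a^0$ and $\Pi^\perp w_a^0$. There are deterministic $\kappa_t\in(0,1)$, with $\kappa_T\ge R/\sqrt{1+R^2}$, such that
\begin{equation}\label{eq:layer1}
\max_{a\le p,\ t\le T}\Big|w_a^t-\kappa_tu_a^\star-\sqrt{1-\kappa_t^2}\,v_a\Big|\prec d^{-\delta/2}+m^{-1/2}.
\end{equation}

\textbf{Layer 2.} We have $W_2\sigma(W_1x)=\eta_2\sigma'(0)\hat f(x)\,w_3$, where $\|\hat f-\ell\|_q\prec\nu$ for every fixed $q$.

\textbf{Layer 3.} The $L^2$ distance from the final network to $f^\star$ tends to zero in probability.
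\end{theorem}

Theorem~\ref{thm:main} follows by a diagonal argument. The errors vanish for each fixed $R$, so they also vanish along some sequence $R=R(d)\le d$ that tends to infinity slowly enough. Then $\kappa_T\to1$ and $T=O(\log d)$, and the rows of $Z$ are the $u_a^\star$.

\textbf{Comparison with the full statement in \cite{DPZK}.} Given $\kappa<1$, take $R>\kappa/\sqrt{1-\kappa^2}$. By \eqref{eq:layer1}, every overlap $u_a^\star\cdot w_a^t$ reaches $\kappa$ within $O(\log d)$ steps. The same bound describes the neuron at that hitting time, and $v_a=w_a^0+o(1)$ is asymptotically uniform on the sphere. For all $\delta$ below a constant depending on $k$ and $\eps$, the choice $\zeta=\delta$ gives
\[
\lambda_2=\Theta(p/n_2),\qquad \nu=d^{-\min(\delta,\delta'-\delta)/2},
\]
as stated there.

This rate is false for some larger $\delta$. Suppose $\sigma_0\ne0$. The function $\sigma_0(|x|^2-d)/\sqrt2-\sigma_2$ is orthogonal to $\sigma(w\cdot x)$ for every unit $w$. Its norm is $O(\sqrt d)$, and its inner product with $h^\star$ is $\sigma_0c_2\sqrt m$. So $h^\star$ is at $L^2$ distance $\gtrsim d^{-(1-\eps)/2}$ from the span of the features. This excludes the rate when $\min(\delta,\delta'-\delta)>1-\eps$. We do not claim that $\nu$ is optimal.

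\subsection{Preliminaries}
For unit $w$, the Hermite expansion identifies $F(w\cdot x)\in L^2$ isometrically with $\bigoplus_lF_lw^{\otimes l}$. It identifies $h_l$ with $m^{-1/2}\sum_{i\le m}e_i^{\otimes l}$. If $F$ is tame, its coefficients $F_l$ decay faster than any power of $l$. We use four standard facts, in which $q\ge2$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Burkholder's inequality} \cite{Burk}. Martingale differences in a Hilbert space satisfy $\|\sum Y_i\|_q^2\le C_q\sum\|Y_i\|_q^2$. In particular, if $F$ is a function of $n$ independent variables and $F^{(\mu)}$ does not depend on the $\mu$th, then $\|F-\E F\|_q\lesssim\sqrt n\max_\mu\|F-F^{(\mu)}\|_q$.
\item \emph{Hypercontractivity and Poincar\'e's inequality} \cite{Janson,Pisier}. Under a standard Gaussian measure, polynomials of bounded degree satisfy $\|F\|_q\lesssim\|F\|_2$. Smooth Hilbert-valued functions satisfy $\|F-\E F\|_q\le C_q\|\nabla F\|_q$.
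\item \emph{Banach's theorem} \cite{Banach}. A symmetric multilinear form $B$ on a Euclidean space has norm $\sup_{|w|=1}|B(w,\dots,w)|$.
\item \emph{Matrix Bernstein inequality} \cite{Tropp}. Let $Y_\mu$ be independent centered $d_1\times d_2$ matrices of norm at most $B$. If $\sum\E Y_\mu Y_\mu^\top$ and $\sum\E Y_\mu^\top Y_\mu$ have norm at most $V$, then $\Pr(\|\sum Y_\mu\|\ge t)\le(d_1+d_2)e^{-t^2/(2V+2Bt/3)}$.
\end{enumerate}
We use (F4) in the following form. Let $(y_\mu,y'_\mu)$ be $n$ independent copies of a pair of vectors, with $n$ and both dimensions polynomial in $d$. Suppose $\|y\|_q\lesssim A$ and $\|y'\|_q\lesssim A'$ for every $q$. Truncating at $d^\gamma A$ and $d^\gamma A'$ gives
\begin{equation}\label{eq:bern}
\Big\|\frac1n\sum_\mu y_\mu y_\mu'^\top-\E yy'^\top\Big\|\prec\frac{A\|\E y'y'^\top\|^{1/2}+A'\|\E yy^\top\|^{1/2}}{\sqrt n}+\frac{AA'}n .
\end{equation}

\subsection{A Stein Identity for the Hidden Feature}
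Let $z\sim\mathcal N(0,1)$ and $g_0(t)=g^\star(t)-\mu_0-\mu_1t$. By Assumption~\ref{as:3}, $g_0$ is orthogonal to all polynomials of degree at most $k$.

\begin{lemma}\label{lem:stein}
The following hold, uniformly over unit vectors $w$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\E S(h)\to\E S(z)$ for every measurable $S$ of polynomial growth.
\item $|\E[g_0(h)H_l(w\cdot x)]|\lesssim l/m$ for $l\ge2$.
\item $g_0(h)=f_1+f_2$, where $\|f_1\|_2\lesssim m^{-1/2}$ and $|\E[f_2\,\sigma(w\cdot x)]|\lesssim m^{-(k+1)/2}(1+\sqrt m|\bar e\cdot w|)^{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S$ has polynomial growth and $\E S(z)=0$, put $\tilde S(t)=e^{t^2/2}\int_t^\infty S(y)e^{-y^2/2}dy$. Then $t\tilde S-\tilde S'=S$, and $\tilde S$ and $\tilde S'$ have polynomial growth. Also $\E[SF]=\E[\tilde SF']$ for polynomials $F$. So $g_{j+1}=\tilde g_j$ is defined for $0\le j\le k$, and $g_j$ has $j$ weak derivatives of polynomial growth. Since $k\ge2$, both $g_1$ and $g_1'$ are centered.

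Let $V=\tilde P_k$, a centered polynomial, and let $X=m^{-1/2}\sum_{i\le m}V(x_i)\,\partial/\partial x_i$. The Gaussian adjoint of $X$ is $X^*=h-X$. The variable $\Gamma=Xh=m^{-1}\sum_{i\le m}(VP_k')(x_i)$ has mean $\E P_k^2=1$. The chain rule gives
\begin{equation}\label{eq:stein}
S(h)=X^*[\tilde S(h)]+(\Gamma-1)\tilde S'(h).
\end{equation}
Put $t=w\cdot x$. In this proof, $O(\cdot)$ refers to every $L^q$ norm. Each of the variables below is a sum of independent terms. Bounding its mean and applying (F1) gives, for fixed $j\ge1$,
\begin{equation}\label{eq:orders}
\Gamma-1,\ X^j\Gamma,\ Xt=O(m^{-1/2}),\qquad X^jt=O\big(m^{-j/2}(1+\sqrt m|\bar e\cdot w|)\big).
\end{equation}
In the same way, $X\Gamma$ and $X^2t$ each equal a constant of size $O(m^{-1/2})$ plus $O(1/m)$.

(a) Center $S$ and take expectations in \eqref{eq:stein}.

(b) Let $F$ be $H_l$ or $H_l'$. It is centered, and $\|F\|_2+\|F'\|_2\lesssim l$. Centering $S$ and pairing \eqref{eq:stein} with $F(t)$ gives $\E[S(h)F(t)]=O(l/\sqrt m)$ for every $S$ of polynomial growth. Now let $S$ be centered, and let $Y$ be $\Gamma-1$ or $Xt$. Pairing \eqref{eq:stein} with $YF(t)$ gives
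\[
\E[S(h)YF(t)]=\E[XY]\;\E[\tilde S(h)F(t)]+O(l/m)=O(l/m).
\]
Finally, \eqref{eq:stein} writes $\E[g_0(h)H_l(t)]$ as $\E[g_1(h)(Xt)H_l'(t)]+\E[g_1'(h)(\Gamma-1)H_l(t)]$. Both terms have the form just bounded.

(c) Iterating \eqref{eq:stein} gives the decomposition with
\[
f_1=\sum_{j=0}^k(X^*)^j\big[(\Gamma-1)g_{j+1}'(h)\big],\qquad f_2=(X^*)^{k+1}[g_{k+1}(h)].
\]
After expansion, every term of $f_1$ contains a factor $X^i(\Gamma-1)$ with $i\ge0$, and its other factors are $O(1)$. Also $\E[f_2\sigma(t)]=\E[g_{k+1}(h)X^{k+1}\sigma(t)]$. Both bounds now follow from \eqref{eq:orders} and the chain rule.
\end{proof}

\subsection{Feature Learning by the First Layer}
\textbf{Form of the update.} Since $W_2=I$, each neuron evolves separately, by $w\mapsto\Step(w,G_t(w))$. Here
\[
\Step(w,G)=\frac{w+\eta(G-(G\cdot w)w)}{|w+\eta(G-(G\cdot w)w)|},\qquad G_t(w)=\frac{\sqrt m}{n_1}\sum_\mu f^\star(x_\mu)\rho'(w\cdot x_\mu)x_\mu,
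\]
and the sum runs over batch $t$. Put $N_t(w)=G_t(w)-\E G_t(w)$.

Adding a multiple of $w$ to $G$ does not change $\Step$. So we may compute the drift by differentiating the Hermite expansion of $\sqrt m\,\E[f^\star(x)\rho(w\cdot x)]$ on the sphere. Since $\rho_1=0$, we may replace $\E G_t(w)$ by
\[
D(w)=\phi(\Pi w)+D_1(w),\qquad \phi(y)=\mu_1\sum_{l=2}^kl\rho_lc_ly^{l-1},\qquad D_1(w)=\sqrt m\sum_{l\ge2}l\rho_l\,C_l(w,\dots,w,\cdot).
\]
The polynomial $\phi$ acts entrywise, and its linear term is $cy$. The tensor $C_l$ is the $l$th Hermite tensor of $g_0(h)$, and it is supported on $U$. By Lemma~\ref{lem:stein}(b) and (F3), its multilinear norm is $\lesssim l/m$.

\textbf{Probes.} A \emph{probe} consists of $k+1$ neurons started at
\[
\frac{\xi+je}{|\xi+je|},\qquad j=0,\dots,k,\qquad \xi\sim\mathcal N(0,I_d).
\]
For a \emph{coordinate probe}, $e$ is uniform on $\{e_1,\dots,e_m\}$ and independent of $\xi$. For a \emph{diagonal probe}, $e=\bar e$. We take $M=d^{k+3}$ independent probes of one kind and train them on the network's batches. They are only a device of the proof. The network's neurons are the members $j=0$ of the first $p$ probes.

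An \emph{array} $Y$ assigns a vector in a Hilbert space to each probe and each $j$. Put $\partial Y(j)=\sqrt m\,(Y(j+1)-Y(j))$. For $r+j\le k$, regard $\partial^rY(j)$ as a matrix with $M$ rows. Taking maxima over these matrices, define
\[
|Y|_\infty=\text{largest row norm},\qquad [Y]=\sqrt{m/M}\times\text{largest operator norm}.
\]
Thus $[Y]\le\sqrt m|Y|_\infty$, and
\begin{equation}\label{eq:avg}
\text{the average of the rows of }\sqrt m\,\partial^rY(j)\text{ has norm at most }[Y].
\end{equation}
For arrays with values in $\R^d$ we also use
\[
|Y|_*=|Y|_\infty+L^{-2}\big([Y]+\sqrt m\,|\bar e\cdot Y|_\infty\big),\qquad\text{so that}\quad |Y|_*\lesssim L^{-2}\sqrt m\,|Y|_\infty .
\]

\begin{lemma}[Calculus of arrays]\label{lem:calc}\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let $Y_3,\dots,Y_l$ have entries of norm at most $1$ and bounded $|\cdot|_\infty$. The tensor product $Y$ of $Y_1,\dots,Y_l$, in any order, satisfies $|Y|_\infty\lesssim l^k|Y_1|_\infty|Y_2|_\infty$ and $[Y]\lesssim l^k[Y_1]|Y_2|_\infty$. The first bound holds for any multilinear map of norm at most $1$. Scalar and entrywise products satisfy $|YY'|_*\lesssim|Y|_*|Y'|_\infty$.
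\item For tame $F$ and scalar arrays, $|F(Y)|_\infty$ and $|F(Y)-F(Y')|_\infty/|Y-Y'|_\infty$ are bounded by a polynomial in $|Y|_\infty+|Y'|_\infty$.
\item For tame $F$, put $\Psi_F(w)=F(w\cdot x)-F_0\in L^2$. On arrays of unit vectors with bounded $|\cdot|_\infty$, the map $\Psi_F$ is $O(1)$-Lipschitz for $|\cdot|_\infty$ and for $[\cdot]$. Also $[\Psi_F(w)]\lesssim[w]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Leibniz rule is $\partial(YY')(j)=\partial Y(j)\,Y'(j+1)+Y(j)\,\partial Y'(j)$. It expands $\partial^r$ of a product into $l^r$ terms, each with at most $k$ differenced factors. The Gram matrix of a row-wise tensor product is the entrywise product of the Gram matrices. For positive semidefinite matrices, $\|A\circ B\|\le\|A\|\max_aB_{aa}$. This proves the first two bounds. For the last, an entrywise product is a coordinate projection of a tensor product, and $\sqrt m|\bar e\cdot(y\circ y')|\le|y||y'|$.

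(b) Attach to $j$ the point $s=j/\sqrt m$. By Newton's formula, each probe's values have a polynomial interpolant with $C^k[0,1]$ norm $\lesssim|Y|_\infty$. Conversely, $\partial^r$ of a smooth function of $s$ is an average of its $r$th derivative. Apply the chain rule to the interpolants.

(c) Apply (a) to $w^{\otimes l}$ and to the telescoping expansion of $w^{\otimes l}-w'^{\otimes l}$. Then sum over $l$.
\end{proof}

\textbf{Stability.} Let $|\cdot|_\bullet$ be either $|\cdot|_\infty$ or $|\cdot|_*$. Put $\Lambda_t=\omega_t^{-1}\Pi+\Pi^\perp$ and $|Y|_t=|\Lambda_tY|_\bullet$. This weighting absorbs the linear drift:
\begin{equation}\label{eq:weight}
|(I+\eta c\Pi)Y|_{t+1}=|Y|_t,\qquad |Y|_{t+1}\le|Y|_t,\qquad |\Pi Y|_\bullet\le\omega_t|Y|_t .
\end{equation}
Note that $T\lesssim L$ and $\sum_{t\le T}\omega_t\lesssim1$. In particular $|Y|_\bullet\lesssim|Y|_t$ for $t\le T$.

\begin{lemma}\label{lem:step}
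Let $t<T$. Let $w,w'$ be arrays of unit vectors with $|w|_t,|w'|_t\le K$, and let $|N|_t\le1$. Then
\[
|\Step(w,D(w)+N)-\Step(w',D(w'))|_{t+1}\le\big(1+C_K(\omega_t+L^{-2})\big)|w-w'|_t+C_K|N|_t .
\]
\end{lemma}

\begin{proof}
Put $E=w-w'$, $G=D(w)+N$ and $G'=D(w')$. Lemma~\ref{lem:calc}(a) and the bound on $C_l$ give
\begin{equation}\label{eq:D1}
|D_1(w)|_\infty\lesssim m^{-1/2}|\Pi w|_\infty,\qquad |D_1(w)-D_1(w')|_\infty\lesssim m^{-1/2}|\Pi E|_\infty .
\end{equation}
The nonlinear terms of $\phi$ are entrywise powers of $\Pi w$, whose norm is $\lesssim\omega_t$. Since $D$ takes values in $U$, we obtain
\[
|G|_t+|G'|_t\lesssim1,\qquad |G'|_\infty\lesssim\omega_t,\qquad |G-G'-c\Pi E|_t\lesssim(\omega_t+L^{-2})|E|_t+|N|_t,
\]
and also $|G-G'|_\infty\lesssim\omega_t|E|_t+|N|_t$.

Write $\Step(w,G)=w+\eta G+Aw+BG$, with the scalars
\[
A=J(1-\eta\,G\cdot w)-1,\qquad B=\eta(J-1),\qquad J=\big(1+\eta^2(|G|^2-(G\cdot w)^2)\big)^{-1/2}.
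\]
Define $A',B'$ likewise. These scalars vanish when the gradient is zero, and $(1+y)^{-1/2}$ has a tame extension from $y\ge0$. Lemma~\ref{lem:calc} therefore gives
\[
|A'|_\infty+|B'|_\infty\lesssim\omega_t,\qquad |A-A'|_\infty+|B-B'|_\infty\lesssim\omega_t|E|_t+|N|_t .
\]
The difference to be bounded equals
\[
(I+\eta c\Pi)E+\eta(G-G'-c\Pi E)+(A-A')w+A'E+(B-B')G+B'(G-G').
\]
Apply \eqref{eq:weight} to the first term and the bounds above to the others.
\end{proof}

The product over $t<T$ of the factors in Lemma~\ref{lem:step} is bounded. Suppose that $w'_t$ follows the drift $D$, that $w_t$ follows it with perturbations $N_t$, and that one of the two is bounded in $|\cdot|_t$. Induction on $t$ then gives
\begin{equation}\label{eq:gronwall}
|w_t-w'_t|_t\lesssim|w_0-w_0'|_0+\sum_{t'<t}|N_{t'}|_{t'},
\end{equation}
as long as the right side is $o(1)$, which keeps the other trajectory bounded too.

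\textbf{A recursion in $\R^3$.} Let $u$ and $v$ be the unit vectors along the projections of $\xi$ on $U\cap e^\perp$ and on $U^\perp$. We have $\phi(\tau e)=\phi_e(\tau)e$, where $\phi_e=\phi$ for coordinate probes and $\phi_e(\tau)=\sqrt m\,\phi(\tau/\sqrt m)$ for diagonal probes. For $s\in[0,1]$, let $(\alpha_0,\beta_0,\tau_0)$ be the unit vector along $(\omega_0,1,\omega_0s)$, and set
\[
(\alpha_{t+1},\beta_{t+1},\tau_{t+1})=\Step\big((\alpha_t,\beta_t,\tau_t),\,(c\alpha_t,0,\phi_e(\tau_t))\big).
\]
Put $\kappa_t=\alpha_t(0)$, and note that $\tau_t(0)=0$.

\begin{lemma}\label{lem:ideal}
For $t\le T$, the $C^{k+1}[0,1]$ norms of $\alpha_t/\omega_t$, $\tau_t/\omega_t$ and $\beta_t$ are bounded. Moreover $\kappa_T\ge R/\sqrt{1+R^2}$, and
\[
\tau_T=\kappa_Ts+O(s^2),\qquad 1-\beta_T^2=\kappa_T^2+bs^2+O(s^3),\qquad b\gtrsim1 .
\]
\end{lemma}

\begin{proof}
One step sends $(\alpha,\tau)$ to $(1+\eta c)(\alpha,\tau)+F_1(\alpha,\tau)$ and $\beta$ to $\beta(1+F_2(\alpha,\tau))$. The functions $F_1,F_2$ vanish with their gradients at $0$, and their derivatives on the unit disc are bounded uniformly in $d$. So the $C^{k+1}$ norm $y_t$ of $(\alpha_t,\tau_t)/\omega_t$ satisfies $y_{t+1}\le y_t(1+C\omega_ty_t)$ while $\omega_ty_t\le1$. Hence $y_t$, and then the norm of $\beta_t$, stay bounded until $\omega_t$ reaches a small constant. Only $O(1)$ steps remain after that, which proves the first claim.

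Let $\varrho_t=(\alpha_t^2+\tau_t^2)^{1/2}/\beta_t$. In one step, the nonlinear part of $\phi_e$ changes $\tau$ by $O(s^2)$ and changes $\alpha,\beta,\tau^2$ by $O(s^3)$. As Taylor expansions at $s=0$, we therefore have
\[
\frac{\tau_t}{\alpha_t}=s+O(s^2),\qquad \varrho_{t+1}=\varrho_t\Big(1+\frac{\eta c}{1-\eta c\,\varrho_t^2/(1+\varrho_t^2)}\Big)+O(s^3).
\]
At $s=0$ the last factor lies between $1+\eta c$ and $(1+\eta c)(1+C\omega_t^2)$. Thus $R\le\varrho_T(0)\lesssim1$. The factor increases with $\varrho_t$, and $\log\varrho_0=\log\omega_0+s^2/2+O(s^3)$. So $\log\varrho_T$ has no linear term, and its coefficient of $s^2$ is at least $1/2$. Since $1-\beta_T^2=\varrho_T^2/(1+\varrho_T^2)$, we get $b\ge\kappa_T^2(1-\kappa_T^2)\gtrsim1$.
\end{proof}

Let $w_t$ be the array of trained probes. Let $w_t^\circ$ be the array with the same initialization and no noise. Put $\bar w_t=\alpha_tu+\beta_tv+\tau_te$, evaluated at $s=j/\sqrt m$.

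\begin{proposition}\label{prop:dyn}
With overwhelming probability, for all $t\le T$,
\[
|\Lambda_t(w_t^\circ-\bar w_t)|_\infty\lesssim L^2/\sqrt m,\qquad |\Lambda_t(w_t-w_t^\circ)|_\infty\prec d^{-\delta/2}.
\]
For coordinate probes, also $|\Lambda_t\bar w_t|_*+|\Lambda_tw_t^\circ|_*\lesssim1$ and $|\Lambda_t(w_t-w_t^\circ)|_*\prec d^{-\delta/2}$.
\end{proposition}

\begin{proof}
\emph{The noiseless array.} By Gaussian tail bounds, the following event is overwhelming. In every probe, all coordinates of $u$ and the product $\bar e\cdot u$ are $O(L/\sqrt m)$, and
\[
\frac{\xi+je}{\sqrt{d-m}}=\omega_0(1+\iota_1)u+(1+\iota_2)v+\omega_0(s+\iota_3)e,
\]
where the $\iota_i=O(L/\sqrt m)$ do not depend on $j$. Hence $|\Lambda_0(w_0-\bar w_0)|_\infty\lesssim L/\sqrt m$.

The array $\bar w_t$ follows the drift $D$ with the perturbation $c\alpha_tu+\phi(\tau_te)-D(\bar w_t)$. This consists of $-D_1(\bar w_t)$ and of entrywise products of at least two factors, one of which is $\alpha_tu$. By \eqref{eq:D1} and the bound on the coordinates of $u$, its norm $|\cdot|_\infty$ is $\lesssim\omega_tL/\sqrt m$. The first claim now follows from \eqref{eq:gronwall}.

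For coordinate probes, $\E uu^\top=\E ee^\top=\Pi/m$ and $\E vv^\top=\Pi^\perp/(d-m)$. By (F1), the empirical covariances differ from these by $O_\prec(M^{-1/2})$. Thus $|u|_*,|v|_*,|e|_*\lesssim1$, and so $|\Lambda_t\bar w_t|_*\lesssim1$. The first claim and the inequality $|Y|_*\lesssim L^{-2}\sqrt m|Y|_\infty$ give the same bound for $w_t^\circ$.

\emph{The noise.} Condition on $w_t$, which is independent of batch $t$, and suppose that $|w_t|_t\lesssim1$. Fix $r$ and $j$, and put $B_a(x)=\partial^r[\rho'(w_t\cdot x)](j)$ for probe $a$. Lemma~\ref{lem:calc}(b), applied to that probe alone, shows that all moments of $B_a$ are bounded. Let $Q$ be an orthogonal projector. Row $a$ of $\partial^r(QN_t)(j)$ is $\sqrt m$ times a centered empirical mean of $f^\star(x)B_a(x)Qx$. So (F1) gives
\[
|QN_t|_\infty\prec\sqrt{m\rk Q/n_1}.
\]
For the norm $|\cdot|_*$, use this also with $Q=\bar e\bar e^\top$. In addition, apply \eqref{eq:bern} to $y=f^\star(x)Qx$ and $y'=(B_a)_{a\le M}/\sqrt M$, with $A=\sqrt{\rk Q}$ and $A'=1$. We have $\|\E yy^\top\|\lesssim1$. Since $\E\rho'(z)=\rho_1=0$, Lemma~\ref{lem:calc}(c) gives
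\[
\|\E y'y'^\top\|\le[\Psi_{\rho'}(w_t)]^2/m\prec1/m .
\]
Hence $[QN_t]\prec\sqrt{m\rk Q/n_1}$ for $Q=\Pi$ and $Q=\Pi^\perp$. In either norm, therefore,
\[
|N_t|_t\prec\frac m{\omega_0\sqrt{n_1}}+\sqrt{\frac{md}{n_1}}\lesssim d^{-\delta/2}.
\]
Induction on $t$ with \eqref{eq:gronwall} completes the proof.
\end{proof}

Take $j=0$, and note that $u$ is within $O(L/\sqrt m)$ of the unit vector along $\Pi\xi$. This proves \eqref{eq:layer1}. The bound on $|w_T|_*$ also gives
\begin{equation}\label{eq:flat}
\max_{a\le p}\sqrt m\,|\bar e\cdot w_a^T|\prec1 .
\end{equation}

\subsection{Representing the Hidden Feature}
Let $\varphi(x)=\sigma(W_1x)/\sqrt p$, with $W_1$ taken at time $T$.

\begin{proposition}\label{prop:rep}
There is $\theta_0\in\R^p$ with $\|\theta_0\cdot\varphi-\ell\|_2^2+\lambda|\theta_0|^2\prec\nu^2$.
\end{proposition}

\begin{proof}
We drop the index $T$. Let $w(\xi)$ be the trained neuron started at $\xi/|\xi|$. With the training data held fixed, define the following elements of $L^2$:
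\[
\mathcal A(j)=\frac1{\sqrt m}\sum_{i\le m}\E_\xi\,\sigma\big(w(\xi+je_i)\cdot x\big),\qquad \mathcal B(j)=\E_\xi\,\sigma\big(w(\xi+j\bar e)\cdot x\big).
\]
Thus $\mathcal A/\sqrt m$ and $\mathcal B$ are expectations over a coordinate probe and a diagonal probe. All error bounds below include the differences $\partial^r$. By (F1), passing between these expectations and averages over the $M$ probes costs $O_\prec(m^{(k+1)/2}M^{-1/2})=O_\prec(1/d)$.

\emph{Step 1: removing the errors.} Consider $\mathcal A$. By Proposition~\ref{prop:dyn}, Lemma~\ref{lem:calc}(c) and \eqref{eq:avg}, replacing $w$ by $w^\circ$ costs $O_\prec(d^{-\delta/2})$. In degree $l\ge2$ we then replace $w^\circ$ by $\bar w$. Each term of the telescoping sum has a factor $w^\circ-\bar w$ with $|\cdot|_\infty\prec m^{-1/2}$, and another factor with $[\cdot]\prec1$. By Lemma~\ref{lem:calc}(a), the cost is $O_\prec(l^{k+1}|\sigma_l|m^{-1/2})$.

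In degree one we use symmetry. The drift commutes with permutations of the first $m$ coordinates and with orthogonal maps of $U^\perp$. Hence $\sqrt m\,\E w^\circ(j)=\vartheta(j)\bar e$ for a scalar $\vartheta(j)$. By \eqref{eq:avg}, $\partial^r\vartheta\prec1$.

In $\mathcal B$, the bounds in $|\cdot|_\infty$ let us replace $w$ by $\bar w$ directly, at a cost of $O_\prec(\nu)$.

\emph{Step 2: moments of $\bar w$.} Telescope $\bar w^{\otimes l}-(\tau e)^{\otimes l}$ and apply $\partial^r$. This gives at most $l^{k+1}$ terms $y_1\otimes\dots\otimes y_l$. Each $y_i$ is a combination of $u,v,e$ with bounded deterministic coefficients. All but at most $k$ of them have norm at most $1$, and one of them has no component along $e$. With primes denoting an independent probe,
\[
|\E\,y_1\otimes\dots\otimes y_l|^2=\E\prod_iy_i\cdot y_i' .
\]
Given $e$ and $e'$, each factor is $O(|e\cdot e'|+m^{-1/2})$ in every $L^q$, and the factor without $e$ is $O(m^{-1/2})$. So the right side is $O(m^{-1/2})$. For coordinate probes, $e\cdot e'$ is nonzero only with probability $1/m$, so the right side is $O(m^{-3/2})$ when $l\ge3$. For coordinate probes and $l=2$ we compute exactly:
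\[
\sqrt m\,\E\bar w^{\otimes2}=(1-\beta^2)\frac\Pi{\sqrt m}+\beta^2\frac{\sqrt m\,\Pi^\perp}{d-m}.
\]
The last term is $O(\sqrt{m/d})$. By \eqref{eq:scales}, we conclude that
\begin{align*}
\mathcal A&=\sqrt m\,\sigma_0+\vartheta\sigma_1h_1+(1-\beta^2)\sigma_2h_2+\sum_{l\ge3}\tau^l\sigma_lh_l+O_\prec(\nu),\\
\mathcal B&=\sigma_0+\tau\sigma_1h_1+\sum_{l\ge2}\tau^l\sigma_lH_l(\bar e\cdot x)+O_\prec(\nu),
\end{align*}
where each line uses the recursion for its own kind of probe.

\emph{Step 3: a triangular system.} At $0$, the differences of $\tau^l$ and $\beta^2$ equal their derivatives in $s$, up to $O(l^{k+1}m^{-1/2})$ and $O(m^{-1/2})$ respectively. By Lemma~\ref{lem:ideal}, the list
\begin{equation}\label{eq:list}
\mathcal B(0),\quad\partial\mathcal B(0),\quad\partial^2\mathcal A(0),\ \dots,\ \partial^k\mathcal A(0)
\end{equation}
is therefore, up to $O_\prec(\nu)$, a lower triangular transform of $\sigma_0,\sigma_1h_1,\dots,\sigma_kh_k$. The entries of the transform are $O_\prec(1)$. Its diagonal is $1,\kappa_T,2b,3!\kappa_T^3,\dots,k!\kappa_T^k$, which is bounded below. Since $\sigma_2,\dots,\sigma_k\ne0$, the function $\ell$ is within $O_\prec(\nu)$ of a combination of \eqref{eq:list} with coefficients $O_\prec(1)$.

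\emph{Step 4: shifts are weights.} By the Gaussian change of measure, the members of \eqref{eq:list} equal $\E_\xi[\pi_r(\xi)\sigma(w(\xi)\cdot x)]$ for $r=0,\dots,k$. Here $\pi_0=1$, $\pi_1=\sqrt m\,(\exp(\bar e\cdot\xi-\frac12)-1)$, and
\[
\pi_r=m^{(r-1)/2}\sum_{i\le m}\sum_{j=0}^r(-1)^{r-j}\binom rj\exp(j\xi_i-j^2/2)\qquad(r\ge2).
\]
The summands over $i$ are independent and centered, so $\|\pi_r\|_q\lesssim m^{k/2}$ for all $q$. Let $\xi^{(a)}$ be the initialization of neuron $a$, and take $\theta_a=\pi_r(\xi^{(a)})/\sqrt p$. Then $|\theta|^2\prec m^k$. By (F1), $\theta\cdot\varphi$ is within $O_\prec(\sqrt{m^k/p})$ of the corresponding member of \eqref{eq:list}. Combine these $k+1$ vectors and use \eqref{eq:scales}.
\end{proof}

\subsection{Feature Learning by the Second Layer}
Write $n=n_2$, $\varphi_\mu=\varphi(x_\mu)$ and $y_\mu=f^\star(x_\mu)$. At $W_2=0$, the gradient for row $a$ is $-p^{-1/2}w_{3,a}\sigma'(0)\Phi^\top y/n$. The preconditioned step therefore gives $W_2\sigma(W_1x)=\eta_2\sigma'(0)\hat f(x)w_3$, where $\hat f$ is the ridge estimator
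\[
\hat f=\hat\theta\cdot\varphi,\qquad \hat\theta=\Big(\sum_\mu\varphi_\mu\varphi_\mu^\top+n\lambda\Big)^{-1}\sum_\mu\varphi_\mu y_\mu .
\]
Put $\Sigma=\E_x\varphi\varphi^\top$ and $\Sigma_+=\Sigma+I/p$. The population version of this estimator is $\mathcal P_\lambda F=\varphi\cdot(\Sigma+\lambda)^{-1}\E_x[\varphi F]$. The operator $\mathcal P_\lambda$ is a contraction of $L^2$.

\begin{lemma}\label{lem:feat}
With overwhelming probability:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\|W_1\|^2\prec p\nu^2$;
\item $\|F\|_q\lesssim\|F\|_2+|\theta|/\sqrt p$ whenever $F-\theta\cdot\varphi$ is a polynomial of degree at most $k$;
\item $\tr[\Sigma_+^2(\Sigma+\lambda)^{-2}]\prec\nu^2/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:layer1}, the rows $w_a$ of $W_1$ are within $O_\prec(\nu)$ of $\tilde w_a=\kappa_Tu_a^\star+(1-\kappa_T^2)^{1/2}v_a$. For $a\ne a'$, we have $u_a^\star\cdot u_{a'}^\star\prec m^{-1/2}$ and $v_a\cdot v_{a'}\prec d^{-1/2}$.

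(a) The Gram matrix of the $\tilde w_a$ has norm $\prec1+pm^{-1/2}$. Bound the remaining part of $W_1$ in Frobenius norm.

(b) Since $w_a\cdot w_{a'}\prec\nu$, some fixed $K>k$ satisfies $p\max_{a\ne a'}|w_a\cdot w_{a'}|^K\le1$. The Gram matrix of the $w_a^{\otimes K}$ then has norm at most $2$, so
\[
|\nabla^KF|^2\le\frac2p\sum_a\theta_a^2\,\sigma^{(K)}(w_a\cdot x)^2 .
\]
Thus $\|\nabla^KF\|_q\lesssim|\theta|/\sqrt p$. Now use (F2). Apply hypercontractivity to the part of $F$ of Hermite degree below $K$. Apply Poincar\'e's inequality $K$ times to the rest, whose derivatives of order below $K$ are centered.

(c) The features of the $\tilde w_a$ have the second moment matrix
\[
\tilde\Sigma_{aa'}=\frac1p\sum_l\sigma_l^2(\tilde w_a\cdot\tilde w_{a'})^l=\frac1p\sum_{j,l}C_{jl}\,(u_a^\star\cdot u_{a'}^\star)^j(v_a\cdot v_{a'})^l,
\]
with $C_{jl}\ge0$ and $\sum C_{jl}=\|\sigma\|_2^2$. Each term is positive semidefinite, of rank at most $m^jd^l$. By the definition of $\Delta$, the terms with $j\eps+l<k\eps+\zeta$ have total rank $\lesssim\nu^2/\lambda$. The sum of the other terms has squared Frobenius norm $\prec1/p+\lambda\nu^2\lesssim\lambda\nu^2$.

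The map $w\mapsto\sigma(w\cdot x)\in L^2$ is Lipschitz on the sphere. So $\Sigma$ is at most $2\tilde\Sigma$ plus a positive semidefinite matrix of trace $\prec\nu^2$. Altogether, $\Sigma_+\preceq\Sigma_1+\Sigma_2+\Sigma_3$ for positive semidefinite matrices with
\[
\rk\Sigma_1+|\Sigma_2|^2/\lambda^2+\tr\Sigma_3/\lambda\prec\nu^2/\lambda .
\]
The trace in (c) is $\lesssim\sum_i\min(1,s_i/\lambda)^2$, where $s_1\ge s_2\ge\cdots$ are the eigenvalues of $\Sigma_+$. By Weyl's inequality, $s_{3i-2}$ is at most the sum of the $i$th eigenvalues of $\Sigma_1,\Sigma_2,\Sigma_3$. This proves (c).
\end{proof}

\begin{proposition}\label{prop:loo}
There is $\lambda'=\Theta(\lambda)$, depending only on $W_1$, such that $\|\hat f-\mathcal P_{\lambda'}f^\star\|_2\prec\nu$.
\end{proposition}

\begin{proof}
Condition on a matrix $W_1$ satisfying Lemma~\ref{lem:feat}. All moments below are polynomially bounded, so we may pass between $\prec$ and moment bounds. Leave out the first sample, and put
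\[
\mathcal R=\Big(\sum_{\mu\ge2}\varphi_\mu\varphi_\mu^\top+n\lambda\Big)^{-1},\quad \theta'=\mathcal R\sum_{\mu\ge2}\varphi_\mu y_\mu,\quad r=y_1-\theta'\cdot\varphi_1,\quad \chi=\frac1{1+\varphi_1^\top\mathcal R\varphi_1}.
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\hat\theta-\theta'=\chi r\,\mathcal R\varphi_1,\qquad y_1-\hat\theta\cdot\varphi_1=\chi r .
\end{equation}

\emph{Fluctuations.} Fix $\gamma>0$. Apply \eqref{eq:bern} with both vectors equal to $(\Sigma+d^\gamma\lambda)^{-1/2}\varphi$. Since $n\lambda\gtrsim1$, the error is $o(1)$. So, with overwhelming probability,
\[
n\mathcal R\preceq Cd^\gamma(\Sigma+\lambda)^{-1}.
\]
Since $\theta'^\top\mathcal R^{-1}\theta'\le\sum_{\mu\ge2}y_\mu^2\prec n$, we get $\theta'^\top(\Sigma+\lambda)\theta'\prec1$. Lemma~\ref{lem:feat}(b) then gives $r\prec1$. Applying the same bound to each coordinate of $\Sigma^{1/2}\mathcal R\varphi_1$, and then Lemma~\ref{lem:feat}(c), gives
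\[
|\Sigma^{1/2}\mathcal R\varphi_1|^2\prec|\Sigma_+^{1/2}\mathcal R\Sigma_+^{1/2}|^2\prec\frac{\nu^2}{\lambda n^2}\lesssim\frac{\nu^2}n .
\]
By \eqref{eq:SM}, removing any one sample changes $\Sigma^{1/2}\hat\theta$ by $O_\prec(\nu/\sqrt n)$. Put $\bar\theta=\E\hat\theta$. Then (F1) gives
\begin{equation}\label{eq:fluct}
|\Sigma^{1/2}(\hat\theta-\bar\theta)|+|\Sigma^{1/2}(\theta'-\bar\theta)|\prec\nu .
\end{equation}

\emph{The mean.} The normal equation is $n\lambda\hat\theta=\sum_\mu\varphi_\mu(y_\mu-\hat\theta\cdot\varphi_\mu)$. Taking expectations and using \eqref{eq:SM} gives $\lambda\bar\theta=\E[\chi r\varphi_1]$. The factor $\chi$ hardly depends on $x_1$. Indeed $\|\mathcal R\|\lesssim1$, so Lemma~\ref{lem:feat}(a) gives
\[
|\nabla_{x_1}\chi|\lesssim|\varphi_1|\,\max_a|\sigma'(w_a\cdot x_1)|\,\|W_1\|/\sqrt p\prec\nu .
\]
Put $\chi'=\E_{x_1}\chi$. By Poincar\'e's inequality, $\chi-\chi'\prec\nu$. Together with \eqref{eq:fluct}, this gives
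\[
\chi r=\chi'(y_1-\bar\theta\cdot\varphi_1)+\Xi,\qquad \Xi=(\chi-\chi')r+\chi'(\bar\theta-\theta')\cdot\varphi_1,\qquad\|\Xi\|_2\prec\nu .
\]
Let $\bar\chi=\E\chi$ and $\bar\Xi(x_1)=\E[\Xi\mid x_1]$. By Jensen's inequality, $1\ge\bar\chi\ge(1+\tr\Sigma/(n\lambda))^{-1}\gtrsim1$. The equation for the mean becomes
\[
(\bar\chi\Sigma+\lambda)\bar\theta=\E_x[\varphi\,(\bar\chi f^\star+\bar\Xi)].
\]
Hence $\bar\theta\cdot\varphi=\mathcal P_{\lambda'}(f^\star+\bar\Xi/\bar\chi)$ with $\lambda'=\lambda/\bar\chi$. Since $\mathcal P_{\lambda'}$ is a contraction, \eqref{eq:fluct} completes the proof.
\end{proof}

\textbf{Proof of the claim for layer 2.} If $\sigma_0=0$, then $\mathcal P_{\lambda'}$ annihilates constants. In all cases, Lemma~\ref{lem:stein}(c) therefore gives
\[
\mathcal P_{\lambda'}f^\star-\ell=(\mathcal P_{\lambda'}\ell-\ell)+\mathcal P_{\lambda'}f_1+\mathcal P_{\lambda'}f_2 .
\]
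The coefficient vector of $\mathcal P_{\lambda'}\ell$ minimizes $\|\theta\cdot\varphi-\ell\|_2^2+\lambda'|\theta|^2$. So the first term is $O_\prec(\nu)$ in $L^2$, by Proposition~\ref{prop:rep}. The second is $O(m^{-1/2})$. For the third, \eqref{eq:flat} and \eqref{eq:scales} give
\[
\|\mathcal P_{\lambda'}f_2\|_2^2\le\frac{|\E_x[\varphi f_2]|^2}{\lambda'}\prec\frac1{\lambda m^{k+1}}\lesssim\nu^2 .
\]
With Proposition~\ref{prop:loo}, this proves $\|\hat f-\ell\|_2\prec\nu$. Finally $\lambda|\hat\theta|^2\le n^{-1}\sum_\mu y_\mu^2\prec1$, so $|\hat\theta|^2/p\prec\nu^2$. Lemma~\ref{lem:feat}(b) now extends the bound to every $L^q$. \qed

\subsection{Fitting the Target}
Put $\hat h=(\hat f-\mu_0\mathbf 1_{\{\sigma_0\ne0\}})/\mu_1$. This function is independent of $w_3$ and $b_2$. We condition on it, and may assume that $\|\hat h-h\|_q\to0$ for every $q$. The features of the last layer are
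\[
\psi_a=p^{-1/2}\sigma(A_a\hat h+B_a),
\]
where the pairs $(A_a,B_a)$ are independent and have a fixed nondegenerate Gaussian law.

\emph{Approximation.} Consider the functions $g_\pi(t)=\E[\pi(A,B)\sigma(At+B)]$, with $\pi$ bounded and compactly supported. They are dense in $L^2(\mathcal N(0,1))$. Indeed, if $S$ is orthogonal to all of them, then $\E_z[S(z)\sigma(Az+B)]=0$ for all real $A$ and $B$. Differentiating $j$ times at $A=0$ gives $\sigma^{(j)}(B)\,\E[S(z)z^j]=0$. Since $\sigma$ is not a polynomial, $S$ is orthogonal to all polynomials, and so $S=0$.

Fix $\pi$ and take $\theta_a=\pi(A_a,B_a)/\sqrt p$, so that $|\theta|\lesssim1$. Then:
\begin{itemize}[noitemsep]
\item $\|\theta\cdot\psi-g_\pi(\hat h)\|_2\to0$ in probability, by (F1);
\item $\|g_\pi(\hat h)-g_\pi(h)\|_2\to0$, because $g_\pi$ is tame;
\item $\|g_\pi(h)-f^\star\|_2\to\|g_\pi(z)-g^\star(z)\|_2$, by Lemma~\ref{lem:stein}(a).
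\end{itemize}
The last limit can be made arbitrarily small, and $\lambda_3\to0$. So the minimum of $\|\theta\cdot\psi-f^\star\|_2^2+\lambda_3|\theta|^2$ tends to zero in probability. Let $\theta_*$ attain it. Comparison with $\theta=0$ gives $|\theta_*|^2\lesssim1/\lambda_3$.

\emph{Estimation.} The fitted readout differs from $\theta_*$ by
\[
\Big(\frac1{n_3}\sum_\mu\psi(x_\mu)\psi(x_\mu)^\top+\lambda_3\Big)^{-1}\frac1{n_3}\sum_\mu\Big[\psi(x_\mu)\big(y_\mu-\theta_*\cdot\psi(x_\mu)\big)-\lambda_3\theta_*\Big].
\]
Given the features, the bracketed vectors are independent and centered. Their second moment is $O_P(1/\lambda_3)$, because $\E_x|\psi|^4=O_P(1)$. So the squared norm of the difference is $O_P(n_3^{-1}\lambda_3^{-3})=O_P(n_3^{-1/4})$. Since $\E_x|\psi|^2=O_P(1)$, the $L^2$ error of the final network tends to zero in probability. This proves Theorem~\ref{thm:full}, and with it Theorem~\ref{thm:main}. \qed

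\end{document}
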